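# Removing Clique Arbitrage in Quasi-Polynomial Time Without Finding the Cliques

Claude

*Autonomous unpublished manuscript*

The market maker of Dudík, Lahaie and Pennock bounds the price of a disjunction of $m$ literals from below by $2^m$ clique constraints, and looks for violated ones heuristically. Finding one is NP-hard. We ask whether all of them can be enforced anyway, and show that they can in quasi-polynomial time. Our deterministic algorithm takes time $m^{O(\log^2 m)}$ times a polynomial in the input length. It either certifies that every clique constraint holds or returns an arbitrage bundle, usually of a different form. In a sum of LMSR markets with a fixed list of securities, it restores all clique constraints to any chosen tolerance after each trade and preserves the loss bound. In contrast, a linear system fixed in advance needs exponential size to enforce these constraints within any constant factor, and the best constant factor for a polynomial-size semidefinite system is $9/8$.

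Additional Key Words and Phrases: Prediction market, constraint generation, Bonferroni inequality, Boolean quadric polytope, extended formulation

## 1. INTRODUCTION

Suppose that an election market sells "Republicans to carry at least one of these twenty states" for 85 cents. Four of the twenty states trade at 30 cents each, and the six pairs among them at 5 cents each. By inclusion–exclusion, the first security is worth at least $4\cdot30-6\cdot5=90$ cents. A trader who buys it along with the six pairs, and shorts the four states, collects 5 cents at no risk. The hard part is picking the right states from a million subsets.

Dudík et al. [2012] call these bounds *clique constraints*. Their market maker searches for violated constraints and takes the arbitrage itself, so that traders are paid for information rather than for computation. In their experiments, the main improvement over local consistency comes from combining clique constraints with spanning-tree constraints. The best tree is easy to find. The best clique is NP-hard to find (Sec. 2.2), and for wide disjunctions they use local search.

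A market maker, however, does not need to know *which* clique constraint is violated. Any arbitrage bundle lets it profit and move the prices, provided that it finds one whenever some clique constraint fails. This suggests our question:

*Can a market maker enforce all clique constraints without being able to find a violated one?*

There is a classical precedent. The clique inequalities of the stable set polytope are NP-hard to separate, yet a small semidefinite program, the theta body, implies them all [Grötschel et al. 1988]. That route is closed here. One eigenvalue test enforces the market's clique constraints within a factor $9/8$, and no polynomial-size semidefinite system achieves a smaller constant. A fixed linear system needs exponential size for any constant (Thm. 5.1).

Our main result is that constraint generation succeeds nonetheless. For a disjunction of $m$ literals, we either certify all $2^m$ clique constraints exactly or produce an arbitrage, in time $m^{O(\log^2m)}$ times a polynomial in the input length (Thm. 2.1). The arbitrage uses only the disjunction, its literals and their pairs, so it fits the original protocol (Thm. 4.4). To our knowledge, no subexponential algorithm with this guarantee was known. The result is theoretical: the running time is not polynomial, and its constants are very large.

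Later market makers remove all arbitrage by integer programming, which can take exponential time [Kroer et al. 2016], or by exploiting hierarchical structure [Dudík et al. 2021; Hossain et al. 2025]. Computing the tightest bounds on the probability of a union is NP-hard [Kaski et al. 2026]. The clique bound goes back to Kounias [1968], and is a homogeneous form of the lowest-order clique inequality of Padberg [1989]. Separating a larger class in place of a given one is an established strategy for Padberg's polytope; see Letchford and Sørensen [2014] for other families.

The closest precursor of our method is the clique-versus-independent-set protocol of Yannakakis [1991], which yields quasi-polynomial linear programs [see also Aprile and Faenza 2020]. Thm. 5.1 rules out such a program here, so our protocol is chosen anew for each point queried. We also borrow disjunctive cuts [Balas 1979], the round-or-cut use of the ellipsoid method [Carr et al. 2000], recursive separation oracles [Guruswami and Sinop 2012], and the entropy argument of correlation rounding [Barak et al. 2011].

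## 2. PRELIMINARIES

### 2.1. Linearly constrained markets

We recall the model of Dudík et al. [2012]. Securities pay 0 or 1 and are partitioned into groups of mutually exclusive, exhaustive events. There are groups for base events, for pairs of base events, and for wider disjunctions with their complements. Each group $g$ runs the logarithmic market scoring rule (LMSR) with liquidity $B$, so the cost function is

$$C(\boldsymbol\theta)=\sum_g B\ln\sum_{i\in g}e^{\theta_i/B}.$$

Prices are given by its gradient. Between trades, the market maker may buy any bundle whose payoff is always nonnegative. If the bundle has a negative price, a small purchase lowers the cost function.

Let $\Delta^t\ge0$ be the total decrease obtained after trade $t$, and let $D_0$ be the worst-case loss bound of the independent markets at the initial state. Their Thm. 3.1 states that the loss is at most $D_0-\sum_t\Delta^t$.

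### 2.2. Clique constraints and cuts

Fix a disjunction $L_1\cup\dots\cup L_m$ of literals on distinct base events. Write $\mu_j$ for the price of $L_j$ and $\mu_{jk}$ for that of $L_j\cap L_k$. It is convenient to write $\mu_\emptyset$ for the price of the disjunction. The clique constraint for $K\subseteq[m]$ is

$$f(K):=\sum_{j\in K}\mu_j-\sum_{\{j,k\}\subseteq K}\mu_{jk}\ \le\ \mu_\emptyset .\tag{1}$$

A routine reduction shows that finding a violation is hard. Given a graph on $[m]$, set $\mu_j=1/m$, and set $\mu_{jk}$ to $1/m$ on edges and 0 elsewhere. Then $mf(K)$ counts the vertices of $K$ minus its edges, and its maximum is the independence number. Thus $\max f$ is NP-hard to approximate within any constant [Zuckerman 2007]. The local-search guarantee of Feige et al. [2007] does not apply, because $f$ can be negative.

Let $z\in\{0,1\}^m$ record which literals hold, and let $z^S=\prod_{j\in S}z_j$. We keep polynomials $q=\sum_Sq_Sz^S$ multilinear by using $z_j^2=z_j$.

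A *quote* of degree $d$ is a vector $X$ with an entry $X_S\in[0,1]$ for each $S\subseteq[m]$ of size at most $d$. We write $X[q]=\sum_Sq_SX_S$. The prices $\mu$ form a quote of degree 2.

A *cut* is a polynomial with coefficients in $[-1,1]$ that is nonnegative on $\{0,1\}^m$. It is a *$\gamma$-cut for $X$* if its degree is at most that of $X$ and $X[q]\le-\gamma$. A quadratic cut describes a bundle with $q_\emptyset$ shares of the disjunction, $q_j$ of $L_j$, and $q_{jk}$ of $L_j\cap L_k$. The bundle pays $q(z)\ge0$ if $z\neq0$, and nothing otherwise. Hence a $\gamma$-cut for $\mu$ is an arbitrage.

THEOREM 2.1. *There is a deterministic algorithm that takes rational prices $\mu$ and a rational $\varepsilon\in(0,1]$, of total encoding length $\ell$, and in time $m^{O(\log^2m)}\operatorname{poly}(\ell)$ does one of the following:*

(*a*) *correctly reports that $f(K)<\mu_\emptyset+\varepsilon$ for all $K\subseteq[m]$;*

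(*b*) *returns an $\varepsilon/(2m^2)$-cut for $\mu$.*

If $1/\varepsilon$ is a common denominator of the prices, then (a) says that all clique constraints hold exactly. This does not conflict with NP-hardness, because (b) can also occur when they all hold. Sections 3 and 4 prove the theorem. We assume $m\ge4$, since smaller cases can be enumerated.

## 3. CUTS FOR PAIRS OF QUOTES

We describe the unknown clique by a second quote, and look for a cut for either of the two. This section develops the tools, and the next one applies them.

### 3.1. Violation and normalization

For quotes $X$ and $Y$, define the *violation*

$$V(X,Y)=\sum_jX_jY_j-\sum_{j<k}X_{jk}Y_{jk}-X_\emptyset Y_\emptyset .$$

It is bilinear and symmetric. A set $K$ gives the quote $\chi^K_S=\mathbf 1[S\subseteq K]$, and $V(\mu,\chi^K)=f(K)-\mu_\emptyset$.

If $X$ and $Y$ were the moments of two independent random sets with $s$ common elements, then $V$ would be the expectation of $-(s-1)(s-2)/2\le0$. So when $V>0$, at least one quote is inconsistent, and our task is to exhibit a cut for one of them.

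Let $\|X\|=\max_{|S|\le2}X_S$. Let $X^+$ be the restriction of $X$ to degree 2, with $X_\emptyset$ raised to $\|X\|$. If $\|X\|>0$, let $\bar X=X^+/\|X\|$. This quote is *normal*, meaning that its entry at $\emptyset$ is 1. Every cut has $q_\emptyset=q(0)\ge0$, so

$$\text{a }\gamma\text{-cut for }\bar X\text{ is a }\gamma\|X\|\text{-cut for }X.\tag{2}$$

We also use two elementary bounds:

$$V(X^+,Y^+)\le m\|X\|\,\|Y\|,\tag{3}$$

$$ab\le a'b'+2\gamma\quad\text{if }a,a',b,b'\in[0,1],\ a\le a'+\gamma,\ b\le b'+\gamma.\tag{4}$$

### 3.2. Aggregating cuts

The next lemma is a standard use of the ellipsoid method [Grötschel et al. 1988].

LEMMA 3.1. *Let $\mathcal P\subseteq[0,1]^n$ be a nonempty, explicitly given rational polytope. Suppose that an oracle answers each query $x\in\mathcal P$ with some $c\in[-1,1]^n$ such that $c\cdot x\le-\gamma$. With $\operatorname{poly}(n,\log(1/\gamma))$ queries and polynomial additional work, we can find a convex combination $\bar c$ of the answers with $\max_{x\in\mathcal P}\bar c\cdot x\le-\gamma/2$.*

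PROOF. Let $r=\gamma/(8n)$. At an ellipsoid center $y$, linear programming either separates $y$ from $\mathcal P+[-r,r]^n$ or finds $x\in\mathcal P$ with $\|x-y\|_\infty\le r$. In the first case, cut with the separating hyperplane. In the second, query $x$. The answer satisfies $c\cdot y\le-7\gamma/8$, and we keep the half-space $\{y':c\cdot y'\ge c\cdot y\}$.

Suppose that some $x^*\in\mathcal P$ has $c\cdot x^*\ge-\gamma/2$ for every answer $c$. Then the cube $x^*+[-r,r]^n$ survives all steps, which the volume bound excludes after $O(n^2\log(n/\gamma))$ steps. The minimax theorem now gives $\bar c$, and linear programming finds it. □

Centers are rounded to $\operatorname{poly}(n,\log(1/\gamma))$ digits as usual. Queries and the weights of $\bar c$ can be taken from basic solutions of linear programs. Their encoding lengths then exceed those of the data by at most a factor $\operatorname{poly}(n,\log(1/\gamma))$.

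### 3.3. Splits

A *split* is a list of *branches* $\tau$, each with a finite set $G_\tau$ of polynomials whose coefficients lie in $[-1,1]$. We require that the regions

$$Z_\tau=\{z\in\{0,1\}^m:\ g(z)\ge0\text{ for all }g\in G_\tau\}$$

cover the cube. All polynomials have degree at most that of the quote being split. Every $G_\tau$ tacitly includes the polynomials $1-z^S$, which do not affect its region.

A *decomposition* of $X$ is a list of quotes $X^\tau$, called *parts*, that sum to $X$. It is *$\gamma$-consistent* if $X^\tau[g]\ge-\gamma$ for all $\tau$ and $g\in G_\tau$. In that case $\|X^\tau\|\le X^\tau_\emptyset+\gamma$. For $\gamma$-consistent decompositions of $X$ and $Y$, Eq. (4) therefore gives

$$V(X^{\tau+},Y^{\sigma+})\ge V(X^\tau,Y^\sigma)-2\gamma.\tag{5}$$

LEMMA 3.2. *Let $X$ and $Y$ be quotes of degree at most 4, each with a split of size polynomial in $m$. Suppose that a routine, given any $\gamma$-consistent decompositions of $X$ and $Y$, returns a $\gamma$-cut for one of the parts. Then $\operatorname{poly}(m,\log(1/\gamma))$ calls to it yield a $\gamma/4$-cut for $X$ or for $Y$.*

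PROOF. Apply Lemma 3.1 to the polytope of all pairs of decompositions. If a query is not $\gamma$-consistent, answer with a violated branch polynomial. Otherwise call the routine. Each answer is a polynomial that is attached to one branch and is nonnegative on that branch's region. Thus $\bar c$ consists of polynomials $q_\tau$ for the branches of $X$ and $q'_\sigma$ for those of $Y$, each nonnegative on its region.

Let $q$ and $q'$ be the coefficientwise maxima of the two families. Monomials are nonnegative, so $q\ge q_\tau$ on the cube. The regions cover the cube, so $q$ is a cut, and likewise $q'$. The maximum of $\sum_\tau X^\tau[q_\tau]$ over decompositions equals $X[q]$, since each entry $X_S$ can be assigned to its best branch. Hence $X[q]+Y[q']\le-\gamma/2$. □

The simplest split is the *split on literal $j$*:

$$G_0=\{-z^S:j\in S\},\qquad G_1=\{z_jz_k-z_k:k\ne j\}.$$

LEMMA 3.3. *If $X$ and $Y$ are both split on $j$, all $\gamma$-consistent decompositions satisfy $X^1_SY^1_S\ge X_SY_S-2\gamma$ for $S\ni j$, and*

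$$V(X^1,Y^1)\le2m\gamma-\sum_{\{k,l\}\not\ni j}X^1_{kl}Y^1_{kl}.$$

PROOF. For $S\ni j$ we have $X^0_S,Y^0_S\le\gamma$, so Eq. (4) gives the first claim. The terms of $V(X^1,Y^1)$ outside the displayed sum form $m$ differences: $X^1_jY^1_j-X^1_\emptyset Y^1_\emptyset$, and $X^1_kY^1_k-X^1_{jk}Y^1_{jk}$ for $k\ne j$. Each is at most $2\gamma$, by consistency and Eq. (4). □

## 4. REMOVING CLIQUE ARBITRAGE

We first show that any pair with positive violation has a split that lowers an entropy. This gives a shallow recursion when the violation is at least inverse polynomial. We then reduce arbitrarily small violations to that case.

### 4.1. A split that lowers entropy

For a pair of quotes, let

$$w_j=X_jY_j,\qquad W=\sum_jw_j,\qquad\pi_j=\frac{w_j}{W},\qquad\Phi=W+\sum_jw_j\ln\frac1{\pi_j},$$

with $\Phi=0$ if $W=0$. One can think of $\pi$ as the distribution of a common element of the two random sets. With $\lambda=\lceil1+\log_2m\rceil$, we have $V\le W\le\Phi\le\lambda W$.

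Superscripts $\tau\sigma$ denote these quantities for a pair of parts $(X^\tau,Y^\sigma)$. Since $w=\sum w^{\tau\sigma}$,

$$\Phi-\sum_{\tau,\sigma}\Phi^{\tau\sigma}=\sum_{\tau,\sigma}W^{\tau\sigma}\,\mathrm{KL}(\pi^{\tau\sigma}\|\pi)\ge0,\tag{6}$$

where terms with $W^{\tau\sigma}=0$ vanish.

LEMMA 4.1. *Let $X,Y$ be normal quotes of degree 2 with $V>0$, and let $\gamma\le2^{-13}/m$. In polynomial time we can find splits for $X$ and $Y$, with at most $m+2$ pairs of branches, and a set $\mathcal T$ of these pairs, such that all $\gamma$-consistent decompositions satisfy*

$$\sum_{\mathcal T}V^{\tau\sigma}\ge V-2m\gamma,\qquad\sum_{\mathcal T}\Phi^{\tau\sigma}\le\Phi-2^{-21}W.$$

PROOF. Note that $V>0$ implies $W>1$.

*Case 1: some $w_j\ge W/8$.* Split both quotes on $j$, and let $\mathcal T$ consist of all pairs except $(1,1)$. Lemma 3.3 gives $V^{11}\le2m\gamma$ and $\Phi^{11}\ge w_j-2\gamma\ge W/16$. Bilinearity and Eq. (6) finish this case.

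*Case 2: every $w_j<W/8$.* Summing over ordered pairs,

$$\sum_{j\ne k}w_jw_k\ge\tfrac78W^2,\qquad\sum_{j\ne k}X_{jk}Y_{jk}<2(W-1)\le\tfrac12W^2.$$

Since all entries are nonnegative,

$$w_jw_k-X_{jk}Y_{jk}\le Y_jY_k(X_jX_k-X_{jk})_++X_jX_k(Y_jY_k-Y_{jk})_+ .$$

So one of the two terms on the right sums to at least $\frac3{16}W^2$. By symmetry, assume it is the first. Define

$$E=\{(j,k):j\ne k,\ X_{jk}<X_jX_k\},\qquad\nu=\sum_{(j,k)\in E}\pi_j\pi_k,$$

$$a(z)=\sum_kY_kz_k,\qquad Q(z)=\sum_{(j,k)\in E}Y_jY_kz_jz_k.$$

Then $X[a]=W$, and our assumption reads

$$X[Q]\le\left(\nu-\tfrac3{16}\right)W^2.\tag{7}$$

In particular, $3/16\le\nu\le1$.

Write $\pi(h)=\sum_k\pi_kh(k)$. Define test functions with values in $[0,1]$ by $h_j(k)=\mathbf 1[(j,k)\in E]$ for $j\in[m]$, and $h_0(k)=\pi(h_k)$. Note that $\pi(h_0)=\nu$.

We leave $Y$ as a single part and drop its superscript. We split $X$ into branches $0,1,\dots,m$ and $*$, with the polynomials

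$$g_\tau(z)=\tfrac12\sum_kY_kz_k\left(\pi(h_\tau)-h_\tau(k)-\tfrac1{32}\right)\qquad(0\le\tau\le m),$$

$$g_*(z)=\frac{Q(z)-\left(\nu-\frac1{16}\right)\left(2Wa(z)-W^2\right)}{2W^2}.$$

Their coefficients lie in $[-1,1]$. To see that the regions cover the cube, suppose that $g_\tau(z)<0$ for all $0\le\tau\le m$. Using these inequalities first for $\tau\in[m]$ and then for $\tau=0$,

$$Q(z)=\sum_jY_jz_j\sum_kY_kz_kh_j(k)\ge a(z)\sum_jY_jz_j\left(h_0(j)-\tfrac1{32}\right)\ge\left(\nu-\tfrac1{16}\right)a(z)^2.$$

As $a^2\ge2Wa-W^2$, we get $g_*(z)\ge0$.

Let $\mathcal T$ contain all branches, so the claim about $V$ is immediate. Write $W^*=X^*[a]=(1-\beta)W$, where $\beta\in[0,1]$. The coefficients of $Q$ are nonnegative and $X^*_\emptyset\le1$. Consistency on branch $*$ thus gives

$$X[Q]\ge X^*[Q]\ge\left[\left(\nu-\tfrac1{16}\right)(1-2\beta)-2\gamma\right]W^2\ge\left(\nu-\tfrac1{16}-2\beta-2\gamma\right)W^2.$$

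Comparing with Eq. (7) yields $\beta\ge1/32$. So the other branches carry a constant fraction of $W$. On each of them, consistency says that

$$W^\tau\left(\pi(h_\tau)-\pi^\tau(h_\tau)\right)\ge W^\tau/32-2\gamma.$$

Let $d_\tau$ be the total variation distance between $\pi^\tau$ and $\pi$. Then

$$\sum_{\tau=0}^mW^\tau d_\tau\ge\beta W/32-2(m+1)\gamma\ge2^{-11}W.$$

By Pinsker's inequality and Cauchy–Schwarz, the difference in Eq. (6) is at least $2(2^{-11}W)^2/W=2^{-21}W$. □

### 4.2. Large violations

We measure progress by the ratio $\rho=V/\Phi$, which never exceeds 1. Set

$$\kappa=\frac{2^{-21}}{\lambda},\qquad\rho_0=\frac1{20m^9\lambda},\qquad\zeta=\frac{\kappa\rho_0}{16m^2},\qquad\gamma_i=(\zeta/4)^i.$$

Let $H$ be the least integer with $\rho_0(1+\kappa/2)^H>1$. Then $H=O(\log^2m)$ and $\log(1/\gamma_H)=O(\log^3m)$.

---

**ALGORITHM 1:** $\mathrm{CUT}_i(X,Y)$

**Input:** normal quotes $X,Y$ of degree 2, and a depth $i$

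**Output:** a $\gamma_i$-cut for $X$ or for $Y$, or failure

1. If $i=0$ or $V(X,Y)\le0$, fail.
2. Compute the splits of Lemma 4.1.
3. Apply Lemma 3.2 with $\gamma=\zeta\gamma_{i-1}$ and the following routine:
   - call $\mathrm{CUT}_{i-1}(\bar X^\tau,\bar Y^\sigma)$ for every pair of parts with $\|X^\tau\|,\|Y^\sigma\|\ge\zeta$;
   - return the first cut found. If there is none, $\mathrm{CUT}_i$ fails.

---

LEMMA 4.2. *If $X,Y$ are normal quotes of degree 2 and encoding length $\ell$, with $V\ge1/(20m^8)$, then $\mathrm{CUT}_H(X,Y)$ returns a $\gamma_H$-cut for $X$ or for $Y$ in time $m^{O(\log^2m)}\operatorname{poly}(\ell)$.*

PROOF. By Eq. (2) and induction, every cut returned has the stated margin.

We claim that $\mathrm{CUT}_i$ does not fail if $\rho\ge\rho_0$ and $\rho(1+\kappa/2)^i>1$. For $i=0$ this is vacuous. For $i>0$, we have $\Phi\ge W>1$, so $V\ge\rho_0$ and $\gamma\le\zeta\le\kappa V/(16m^2)$. Also $\zeta\le2^{-13}/m$. For any $\gamma$-consistent decompositions, Lemma 4.1 and Eq. (5) give

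$$\sum_{\mathcal T}V(X^{\tau+},Y^{\sigma+})\ge V-(4m+4)\gamma\ge(1-\kappa/4)V,\qquad\sum_{\mathcal T}\Phi^{\tau\sigma}\le(1-\kappa)\Phi.$$

Therefore

$$\sum_{\mathcal T}\left[V(X^{\tau+},Y^{\sigma+})-(1+\kappa/2)\rho\,\Phi^{\tau\sigma}\right]\ge\kappa V/4.$$

Some term is at least $\kappa V/(4(m+2))\ge m\zeta$. By Eq. (3), both of its parts have norm at least $\zeta$, so the routine tries this pair. Scaling does not change the ratio, so the normalized pair has ratio at least $(1+\kappa/2)\rho$. The recursive call succeeds by induction, which proves the claim.

The initial pair has $\Phi\le\lambda m$, so $\rho\ge\rho_0$ and $\mathrm{CUT}_H$ succeeds.

Each call, successful or not, makes $\operatorname{poly}(m)$ recursive calls. Passing a quote down one level, or a cut up one level, multiplies encoding lengths by at most $\operatorname{poly}(m)$. Thus there are $m^{O(H)}$ calls, on numbers of length $m^{O(H)}\ell$. □

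### 4.3. Small violations

An exponentially small violation would make the recursion too deep. Two preliminary splits avoid this.

LEMMA 4.3. *Let $v\in(0,1]$ and $\gamma=v\gamma_H/(8m^{12})$. Given quotes $X,Y$ of degree 4 with $V\ge4v$, we can find a $\gamma/16$-cut for $X$ or for $Y$. The time is $m^{O(\log^2m)}$ times a polynomial in the encoding length of $X$, $Y$ and $v$.*

PROOF. Throughout, $T$, $T'$ and $U$ denote sets of size 4.

*Step 1.* We first find a $\gamma/4$-cut under different hypotheses:

$$V\ge v,\qquad X_UY_U\le4V\ \text{ for all }U.\tag{8}$$

Split $X$ according to the cheapest quadruple of true literals. The branches are

$$G_T=\{z^T-1\}\cup\{-z^U:X_U<X_T\}\ \text{ for each }T,\qquad G_\bot=\{-z^U:\text{all }U\}.$$

Split $Y$ in the same way, using its own entries. There are at most $m^8$ pairs of branches. We now give the routine for Lemma 3.2.

For a part $X'$, let $M(X')$ be the matrix with entries $X'_{S\cup S'}$, where $|S|,|S'|\le2$. Its order is at most $m^2$, and $p^\top M(X')p=X'[p^2]$ for quadratic $p$. If $M(X')+m^2\gamma I$ is not positive semidefinite, Gaussian elimination finds $p$ with $X'[p^2]<-m^2\gamma\|p\|_2^2$. The coefficients of $p^2$ are bounded by $\|p\|_1^2\le m^2\|p\|_2^2$, so $p^2/(m^2\|p\|_2^2)$ is a $\gamma$-cut. We may therefore assume that all parts of both quotes pass this test.

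Call a pair $(\tau,\sigma)$ *separated* if, for every $U$, at least one of its two branches contains $-z^U$. For such a pair, let $R$ be the entrywise product of $X^\tau$ and $Y^\sigma$. Then $R_U\le\gamma$ for all $U$. The Schur product theorem, applied to the two shifted matrices, gives $M(R)\succeq-3m^2\gamma I$.

Take $p=1-\sum_jz_j+\sum_{j<k}z_jz_k$. With $s=\sum_jz_j$,

$$p^2-p=\frac{(s-1)(s-2)}2\cdot\frac{s(s-3)}2=6\binom s4=6\sum_Uz^U.$$

Since $R[p]=-V^{\tau\sigma}$, we obtain

$$-3m^4\gamma\le R[p^2]\le-V^{\tau\sigma}+6\binom m4\gamma.$$

So $V^{\tau\sigma}\le4m^4\gamma$, and the separated pairs contribute at most $4m^{12}\gamma\le V/2$ in total.

Hence some pair that is not separated has $V^{\tau\sigma}\ge V/(2m^8)$. Its branches are quadruples $T,T'$, and some $U$ has $X_U\ge X_T$ and $Y_U\ge Y_{T'}$. Thus $X_TY_{T'}\le4V$. Consistency gives $\|X^\tau\|\le X_T+2\gamma$ and $\|Y^\sigma\|\le Y_{T'}+2\gamma$. By Eqs. (4) and (5),

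$$\|X^\tau\|\,\|Y^\sigma\|\le4V+4\gamma\le5V,\qquad V(X^{\tau+},Y^{\sigma+})\ge V/(4m^8).$$

The normalized pair therefore has violation at least $1/(20m^8)$, and Lemma 4.2 applies. Both norms are at least $v/(4m^9)$ by Eq. (3). By Eq. (2), the resulting cut is a $\gamma$-cut for a part, as required.

*Step 2.* Now assume only that $V\ge4v$. Let $T$ maximize $b=X_TY_T$, and pick distinct $j,k,l\in T$. Split both quotes on $j$, adding the nonnegative polynomial $z_kz_l-z^T$ to $G_1$. Apply Lemma 3.2 with tolerance $\gamma'=\gamma/4$.

For $\gamma'$-consistent decompositions, Eq. (4) and Lemma 3.3 give $X^1_{kl}Y^1_{kl}\ge b-4\gamma'$, and then

$$V^{11}\le(2m+4)\gamma'-b\le V/4-b.$$

One of the other three pairs has violation at least $(V+b)/4$. Its entries are bounded by those of $X$ and $Y$, so it satisfies Eq. (8). Step 1 supplies a $\gamma'$-cut for one of its parts. □

### 4.4. The arbitrage detector

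PROOF OF THEOREM 2.1. Let $r=\varepsilon/(4m^2)$. Let $\mathcal X$ be the box of degree-4 quotes with

$$\tfrac12\mu_S\le X_S\le\tfrac12\mu_S+r\quad(|S|\le2),\qquad0\le X_S\le\tfrac12\mu_\emptyset+r\quad(|S|>2).$$

Let $\mathcal Y$ be the polytope of degree-4 quotes with $V(\mu,Y)\ge\varepsilon$. It contains $\chi^K$ whenever $f(K)\ge\mu_\emptyset+\varepsilon$. If it is empty, report (a).

Every pair in $\mathcal X\times\mathcal Y$ has violation at least $\varepsilon/2-m^2r=\varepsilon/4$. Apply Lemma 3.1 to this product, using Lemma 4.3 with $v=\varepsilon/16$ as the oracle. We obtain cuts $q,q'$ with

$$\max_{X\in\mathcal X}X[q]+\max_{Y\in\mathcal Y}Y[q']<0.$$

Since $q'$ is a cut, $\chi^K[q']\ge0$ for every $K$. So if the second maximum is negative, no $\chi^K$ lies in $\mathcal Y$, and we report (a).

Otherwise the first maximum is negative. Define

$$\tilde q=\sum_{|S|\le2}q_Sz^S+\sum_{|S|>2}(q_S)_+,\qquad c=\sum_S(q_S)_+ .$$

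The polynomial $\tilde q$ is quadratic, and $\tilde q\ge q\ge0$ on the cube. The first maximum equals $\frac12\mu[\tilde q]+rc$, so $\mu[\tilde q]<-2rc$.

The positive coefficients of $\tilde q$ sum to at most $c$. Evaluating $\tilde q$ at the indicator of $S$ then shows that $\tilde q_S\ge-c$. As $\tilde q\ne0$, we have $c>0$, and $\tilde q/c$ is the cut required in (b). The time bound follows from Lemmas 3.1 and 4.3. □

### 4.5. The market maker

Consider a market as in Sec. 2.1 with a fixed finite list of securities. Assume that each disjunction has at most $m$ literals, and that these literals and their pairs are listed. Fix a rational $\varepsilon\in(0,1]$.

After each trade, the market maker runs the detector on every disjunction, with tolerance $\varepsilon/2$ and prices rounded to within $\varepsilon/(8m^4)$. As soon as a cut is returned, it buys $B\varepsilon/(2m^4)$ units of that bundle and starts over. It stops when all disjunctions give answer (a).

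THEOREM 4.4. *In this market, the loss is at most $D_0$, and after each update every clique constraint holds to within $\varepsilon$. Over any sequence of trades $\boldsymbol\delta^t$, the number of purchases made by the market maker is at most*

$$\frac{32m^6}{B\varepsilon^2}\Big(D_0+\sum_t\|\boldsymbol\delta^t\|_1\Big).$$

PROOF. Rounding changes the price of a cut, or the violation of a clique constraint, by at most $\varepsilon/(8m^2)$. This gives the stated tolerance. It also shows that a returned cut has true price at most $-\varepsilon/(8m^2)$.

The bundle meets at most $m^2$ groups, in one security each. The second derivative of $C$ along it is therefore at most $m^2/(4B)$. By Taylor's theorem, each purchase lowers the cost function by at least $B\varepsilon^2/(32m^6)$.

The loss is at most $D_0-\sum_t\Delta^t$. It is also at least $-\sum_t\|\boldsymbol\delta^t\|_1$, because prices and payoffs lie in $[0,1]$. Hence $\sum_t\Delta^t\le D_0+\sum_t\|\boldsymbol\delta^t\|_1$ at all times. This bounds the number of purchases and shows that every update terminates. □

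## 5. FIXED CONSTRAINT SYSTEMS

Our splits depend on the quotes being tested. We now compare with constraint systems chosen in advance, possibly with auxiliary variables. Call such a system *$\alpha$-sufficient* if its projection onto $\mu$ contains the payoff vector of every outcome, and every point of the projection satisfies $f(K)\le\alpha\mu_\emptyset$ for all $K$.

The first two parts below follow directly from known results. The third needs a short additional argument to reach the exact constant.

THEOREM 5.1. *Fix $\alpha\ge1$.*

(*1*) *Every $\alpha$-sufficient linear system has $2^{\Omega(m)}$ inequalities.*

(*2*) *If $\alpha\ge9/8$, one semidefinite constraint of order $m+1$ is $\alpha$-sufficient.*

(*3*) *If $\alpha<9/8$, no family of semidefinite systems of size polynomial in $m$ is $\alpha$-sufficient.*

PROOF. For (2), require $\mu[p^2]\ge0$ for all affine $p$. This is the bound of Gallot [1966]. Taking $p=\sum_{j\in K}z_j-\frac32$ gives $\frac94\mu_\emptyset-2f(K)\ge0$.

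For the lower bounds, consider outcomes with $z_m=1$ and sets $K\subseteq[m-1]$. With $s=\sum_{j\in K}z_j$, the slack of constraint $K$ at outcome $z$ is

$$F(s)=\alpha-s+\binom s2=\tfrac12\left(s-\tfrac32\right)^2-\left(\tfrac98-\alpha\right).$$

A linear system with $n$ inequalities gives this slack matrix nonnegative rank at most $n+1$. A semidefinite system of order $n$ gives it positive semidefinite rank at most $n+1$ [Braun et al. 2015, Sec. 2.3; Gouveia et al. 2013].

The matrix equals $\alpha$ on disjoint pairs of sets and $\alpha-1$ on pairs with one common element. Every such nonnegative matrix has nonnegative rank $2^{\Omega(m)}$ [Braun et al. 2015, Sec. 3]. This proves (1).

For (3), we use Thm. 1.8 of Lee et al. [2015]. It implies that if $F(z_1+\dots+z_k)$ is not a sum of squares of polynomials of degree at most $d$ on $\{0,1\}^k$, then the rows with $|K|=k$ have positive semidefinite rank $\Omega((m/\log m)^{d/2})$. It suffices to find such a $k$ for every $d\ge1$. Lee et al. [2016] proved a stronger degree bound for $\alpha$ close to 1, and we use the same tool.

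Suppose that degree $d$ suffices for all $k$, and let $k$ be large. Write $(s)_i=s(s-1)\cdots(s-i+1)$. Blekherman's theorem [Lee et al. 2016, Thm. 2.4] gives a polynomial identity

$$F(s)=\sum_{i=0}^d(s)_i\,u_i(s),\qquad u_i(s)=(k-s)_i\,\sigma_i(s),$$

where $\sigma_i$ is a univariate sum of squares of degree at most $2(d-i)$.

Every term is nonnegative at the integers in $[0,k]$. So for $i\ge3$ and integer $s\in[k/2,k]$,

$$0\le u_i(s)\le F(s)/(s)_i=O_d(1/k).$$

Lagrange interpolation at $2d+1$ such integers, spaced $\Theta_d(k)$ apart, gives $|u_i(3/2)|=O_d(1/k)$. The terms with $i\le2$ are nonnegative at $s=3/2$. Hence $\alpha-9/8=F(3/2)\ge-O_d(1/k)$, which is false for large $k$. □

## 6. CONCLUSIONS

All clique constraints can be enforced in quasi-polynomial time, although a violated one is NP-hard to find and any fixed linear system implying them has exponential size. In practice, the eigenvalue test of Thm. 5.1(2) is the natural addition to the original market maker. It runs in polynomial time and caps every violation at a factor $9/8$.

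Three questions remain open. The first is whether Thm. 2.1 can be achieved in polynomial time. The second is whether semidefinite systems of quasi-polynomial size can beat $9/8$, which Thm. 5.1 does not exclude. The third is how far the method extends to the constraints $(s-t)(s-t-1)\ge0$ with $t>1$, which are relevant to threshold securities.

## REFERENCES

APRILE, M. AND FAENZA, Y. 2020. Extended formulations from communication protocols in output-efficient time. *Mathematical Programming 183*.

BALAS, E. 1979. Disjunctive programming. *Annals of Discrete Mathematics 5*.

BARAK, B., RAGHAVENDRA, P., AND STEURER, D. 2011. Rounding semidefinite programming hierarchies via global correlation. In *IEEE Symposium on Foundations of Computer Science*.

BRAUN, G., FIORINI, S., POKUTTA, S., AND STEURER, D. 2015. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research 40*. arXiv:1204.0957.

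CARR, R. D., FLEISCHER, L. K., LEUNG, V. J., AND PHILLIPS, C. A. 2000. Strengthening integrality gaps for capacitated network design and covering problems. In *ACM-SIAM Symposium on Discrete Algorithms*.

DUDÍK, M., LAHAIE, S., AND PENNOCK, D. M. 2012. A tractable combinatorial market maker using constraint generation. In *ACM Conference on Electronic Commerce*.

DUDÍK, M., WANG, X., PENNOCK, D. M., AND ROTHSCHILD, D. M. 2021. Log-time prediction markets for interval securities. arXiv:2102.07308.

FEIGE, U., MIRROKNI, V. S., AND VONDRÁK, J. 2007. Maximizing non-monotone submodular functions. In *IEEE Symposium on Foundations of Computer Science*.

GALLOT, S. 1966. A bound for the maximum of a number of random variables. *Journal of Applied Probability 3*.

GOUVEIA, J., PARRILO, P. A., AND THOMAS, R. R. 2013. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research 38*.

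GRÖTSCHEL, M., LOVÁSZ, L., AND SCHRIJVER, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

GURUSWAMI, V. AND SINOP, A. K. 2012. Faster SDP hierarchy solvers for local rounding algorithms. In *IEEE Symposium on Foundations of Computer Science*.

HOSSAIN, P. S., WANG, X., AND YU, F.-Y. 2025. Designing automated market makers for combinatorial securities: A geometric viewpoint. In *ACM-SIAM Symposium on Discrete Algorithms*.

KASKI, P., MANNILA, H., AND MOHAPATRA, C. K. 2026. Optimal union probability interval is NP-hard. arXiv:2605.03556.

KOUNIAS, E. G. 1968. Bounds for the probability of a union, with applications. *Annals of Mathematical Statistics 39*.

KROER, C., DUDÍK, M., LAHAIE, S., AND BALAKRISHNAN, S. 2016. Arbitrage-free combinatorial market making via integer programming. In *ACM Conference on Economics and Computation*.

LEE, J. R., RAGHAVENDRA, P., AND STEURER, D. 2015. Lower bounds on the size of semidefinite programming relaxations. In *ACM Symposium on Theory of Computing*. arXiv:1411.6317.

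LEE, T., PRAKASH, A., DE WOLF, R., AND YUEN, H. 2016. On the sum-of-squares degree of symmetric quadratic functions. In *Computational Complexity Conference*. arXiv:1601.02311.

LETCHFORD, A. N. AND SØRENSEN, M. M. 2014. A new separation algorithm for the Boolean quadric and cut polytopes. *Discrete Optimization 14*, 61–71.

PADBERG, M. 1989. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming 45*.

YANNAKAKIS, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences 43*.

ZUCKERMAN, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing 3*.
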